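# A Short Proof That Plurality Is the Only Strategyproof Scoring Rule under Correlated Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern, Li, and Procaccia (NeurIPS 2023) showed that plurality is strategyproof for Bayesian voters whose beliefs come from the *Mallows*, *Thurstone-Mosteller*, or *Plackett-Luce* model, and that no other positional scoring rule shares this property. Their proof of uniqueness is computer-assisted, and it covers large elections with three candidates and Mallows dispersion at most $0.988$. We give short, elementary proofs of both statements. The main observation is that the two exponential rates compared in the uniqueness proof never have to be computed: exchanging two candidates shows which one is larger. The resulting argument applies to any number of candidates, every dispersion in $(0,1)$, and all three models.

## 1 Introduction

By the *Gibbard-Satterthwaite Theorem* [5, 14], every onto, nondictatorial voting rule on three or more candidates can be manipulated by a voter who knows the other ballots. A voter who only has beliefs about those ballots may be unable to exploit this. A rule is *ordinally Bayesian incentive compatible (OBIC)* if honesty maximizes her expected utility, whatever utilities underlie her ranking.

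Halpern, Li, and Procaccia [6] asked which rules are OBIC when a voter regards the ballots as noisy copies of a ground truth. Their main result has two halves. Plurality is OBIC under three standard noise models (their Theorem 1). Every other scoring rule on three candidates fails to be OBIC in large elections under Mallows noise with dispersion $\varphi\le 0.988$ (their Theorem 2).

Most of the difficulty lies in the second half. A manipulation helps on one exponentially rare event and hurts on another, and one must show that the first is more likely. The proof in [6] bounds the second probability by an explicit function of $\varphi$, and then looks for vote histograms that beat this bound. For $\varphi>0.1$, these are found by computer at nearly 900,000 grid points. Derivative estimates cover the gaps in the grid, and a rounding argument turns the histograms into profiles.

**Our contributions.** We reprove both halves from the definitions.

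For the negative half, we express both rates through moment generating functions evaluated at *the same point*. They can then be compared term by term, by exchanging two candidates in a single ballot. No explicit rate, numerical search, or case distinction on the parameters is needed. The argument also proves more. It allows any $m\ge3$ candidates, an extension that [6] expected but left open, as well as every $\varphi\in(0,1)$ and the other two noise models.

For the positive half, we observe that misreporting under plurality weakly raises the winning probability of *every* candidate other than the voter's favorite. This replaces a utility calculation over eight families of events.

**Related work.** Majumdar and Sen [9] showed that the Gibbard-Satterthwaite impossibility survives for generic independent beliefs, and Bhargava et al. [1] obtained positive results for correlated ones. Mandal and Parkes [10] proved that, under conditional Mallows beliefs, opportunities to manipulate a scoring rule are exponentially rare.

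The closest work is [6], which contains the only earlier proofs of these theorems that we know of. We keep several of its ideas: top-choice correlation and the proof of Lemma 2, the pairing of ground truths in (2), the manipulation that demotes the second choice, and the plan of comparing two exponential rates.

The exchange property in Lemma 1 is also known. It is a strict form of being *decreasing in transposition* in the sense of Hollander et al. [7]. Versions of it for ranking models appear in [6, Appendix A], in Kleinberg et al. [8], and in Chen et al. [2], who use it with pairing arguments to obtain truthful peer prediction.

Finally, comparing the probabilities of close races is a standard way to study strategic voting [11, 12, 13]. Our two estimates use the exponential moment bound of Chernoff [3] and the change of measure of Cramér [4], both of which we carry out in full.

## 2 Model

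**Voting rules.** There are $n\geq 2$ voters and $m$ candidates. For a ranking $\sigma$, we write $\sigma(j)$ for the candidate in position $j$, and $x\succ_\sigma y$ if $x$ is above $y$. A *positional scoring rule* is given by reals $s_1\ge\dots\ge s_m$ with $s_1>s_m$. A ballot $\sigma$ gives $\mathrm{sc}_x(\sigma)=s_j$ points to $x=\sigma(j)$. The candidates with the highest total are the *winners*, and, as in [6], one of them is elected uniformly at random. Shifting the scores or scaling them by a positive factor does not change the rule. *Plurality* is the case $s_2=s_m$.

**Beliefs.** A noise model assigns to each *ground truth* ranking $\tau$ a distribution $p_\tau$ over rankings.

- *Mallows*, with $0<\varphi<1$. Here $p_\tau(\sigma)\propto\varphi^{d(\sigma,\tau)}$, where $d$ counts the pairs that $\sigma$ and $\tau$ order differently.
- *Thurstone-Mosteller*, with means $\mu_1>\dots>\mu_m$. Candidate $\tau(j)$ draws an independent value from $\mathcal N(\mu_j,1)$, and candidates are ranked by decreasing value.
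- *Plackett-Luce*, with weights $w_1>\dots>w_m>0$. Candidate $\tau(j)$ has weight $w_j$. Positions are filled from the top, each by a remaining candidate chosen with probability proportional to its weight.

Each model has full support and is *neutral*, that is, invariant under renaming the candidates.

Throughout, we fix a voter with true ranking $\hat\sigma$ and favorite $a=\hat\sigma(1)$. She believes that $\tau$ is drawn from a posterior $\pi$, and that the other $N=n-1$ ballots are then drawn independently from $p_\tau$. If she is *confident*, $\pi$ is the point mass at $\hat\sigma$. If she is *unconfident*, she has a uniform prior on $\tau$ and treats her own ranking as one more sample, so $\pi(\tau)\propto p_\tau(\hat\sigma)$. We call these six kinds of beliefs *standard*.

We write $\mathbb P_\tau$ and $\mathbb E_\tau$ for probability and expectation given $\tau$, so that her belief is $\mathbb P=\sum_\tau\pi(\tau)\mathbb P_\tau$. A rule is *OBIC* if, for every voter, every $\hat\sigma$, and every utility function $u$ strictly decreasing along $\hat\sigma$, no report has higher expected utility than $\hat\sigma$.

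**Exchanging two candidates.** A superscript $xy$ on a ranking, profile, or vector means that candidates $x$ and $y$ are exchanged. Apart from neutrality and full support, the following lemma is all that we use about the models. Its short verification is in Appendix A.

**Lemma 1.** *Consider a standard belief, and suppose $x\succ_\tau y$.*

*(a) If $x\succ_\sigma y$, then $p_\tau(\sigma)>p_\tau(\sigma^{xy})$.*

*(b) If $x\succ_{\hat\sigma}y$, then $\pi(\tau)\ge\pi(\tau^{xy})$, with strict inequality for $\tau=\hat\sigma$.*

Call a function *$xy$-odd* if exchanging $x$ and $y$ in its argument negates its value. For a distribution $\nu$ and an $xy$-odd function $g$ on rankings, pairing $\sigma$ with $\sigma^{xy}$ gives

$$\sum_\sigma\nu(\sigma)g(\sigma)=\sum_{\sigma:\,x\succ_\sigma y}\big(\nu(\sigma)-\nu(\sigma^{xy})\big)\,g(\sigma).\tag{1}$$

If $G$ is an $xy$-odd function of the other voters' ballots, then $\tau\mapsto\mathbb E_\tau[G]$ is $xy$-odd by neutrality. Hence, as a special case of (1),

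$$\mathbb E[G]=\sum_{\tau:\,x\succ_\tau y}\big(\pi(\tau)-\pi(\tau^{xy})\big)\,\mathbb E_\tau[G].\tag{2}$$

## 3 Plurality Is OBIC

Let $R$ be the vector of first-place counts among the other voters. Following [6], a belief is *top-choice correlated* if, for every $\hat\sigma$, we have $\mathbb P[R=r]\ge\mathbb P[R=r^{ab}]$ for all candidates $b$ and count vectors $r$ with $r_a>r_b$.

**Lemma 2.** *Standard beliefs are top-choice correlated.*

*Proof.* The function $\mathbf 1[R=r]-\mathbf 1[R=r^{ab}]$ is $ab$-odd. By (2) and Lemma 1(b), it suffices to prove the inequality under each $\mathbb P_\tau$ with $a\succ_\tau b$. Let $t_x$ be the probability that a ballot drawn from $p_\tau$ ranks $x$ first. Summing Lemma 1(a) over rankings with $a$ first gives $t_a>t_b$. Since $R$ is multinomial given $\tau$,

$$\frac{\mathbb P_\tau[R=r]}{\mathbb P_\tau[R=r^{ab}]}=\Big(\frac{t_a}{t_b}\Big)^{r_a-r_b}>1.\qquad\square$$

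**Lemma 3.** *Plurality is OBIC whenever beliefs are top-choice correlated.*

*Proof.* Suppose the voter moves her vote from $a$ to $b\ne a$. Let $D_c(r)$ be the resulting change in the probability that $c$ is elected when $R=r$. These changes sum to zero, so her expected utility changes by

$$\sum_{c\ne a}\mathbb E[D_c(R)]\,\big(u(c)-u(a)\big).$$

It is therefore enough to show $\mathbb E[D_c(R)]\ge0$ for all $c\ne a$. This is clear for $c=b$.

For $c\notin\{a,b\}$, the function $D_c$ is $ab$-odd, because exchanging $a$ and $b$ exchanges the two votes being compared. Moreover, $D_c(r)\ge0$ when $r_a>r_b$. Indeed, if $c$ is a winner under the honest vote, then $r_c\ge r_a+1>r_b+1$, so the move can change the set of winners only by removing $a$. Pairing $r$ with $r^{ab}$, we obtain

$$\mathbb E[D_c(R)]=\sum_{r:\,r_a>r_b}\big(\mathbb P[R=r]-\mathbb P[R=r^{ab}]\big)\,D_c(r)\ge0.\qquad\square$$

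Lemmas 2 and 3 give the positive half.

**Theorem 1.** *For any numbers of voters and candidates, plurality is OBIC under confident or unconfident Mallows, Thurstone-Mosteller, and Plackett-Luce beliefs with any parameters.*

Since the proof treats one voter at a time, different voters may hold different beliefs. Boundary parameters such as $\varphi\in\{0,1\}$ follow by continuity, and random parameters follow by conditioning on them.

## 4 Other Scoring Rules Are Not OBIC

Theorem 2 of [6] is the case of the next statement with $m=3$ and Mallows beliefs with $\varphi\le0.988$.

**Theorem 2.** *Fix $m\ge3$, a positional scoring rule other than plurality, and a standard belief. For all sufficiently large $n$, the voter strictly increases the probability that her favorite is elected by exchanging her second and last choices. In particular, the rule is not OBIC.*

The idea is that a close race almost always involves only the top two candidates of the ground truth. We first reduce the theorem to two estimates that express this, and then prove the estimates.

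*Proof.* The last sentence of the theorem follows from the preceding one by taking $u$ close to the indicator of $a$.

As the rule is not plurality, we may normalize so that $s_2=1$ and $s_m=0$. Let $b=\hat\sigma(2)$ and $c=\hat\sigma(m)$. Reporting $\hat\sigma^{bc}$ instead of $\hat\sigma$ moves one point from $b$ to $c$. Let $G\in[-1,1]$ be the resulting change in the probability that $a$ is elected, as a function of the other ballots. Exchanging $b$ and $c$ exchanges the two reports, so $G$ is $bc$-odd. By (2),

$$\mathbb E[G]=\sum_{\tau:\,b\succ_\tau c}\lambda_\tau\,\mathbb E_\tau[G],\qquad\text{where }\lambda_\tau=\pi(\tau)-\pi(\tau^{bc}).\tag{3}$$

The weights $\lambda_\tau$ do not depend on $n$ and sum to at most $1$. By Lemma 1(b), they are nonnegative and $\lambda_{\hat\sigma}>0$.

Let $S_x$ be the total score of $x$ from the other ballots. Define a *near tie* and an *upset* as the events

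$$T=\{s_1-1\le S_b-S_a\le s_1\},\qquad U_\tau=\{S_{\tau(j)}\ge S_{\tau(1)}-s_1\text{ for some }j\ge3\}.$$

By neutrality, $\varepsilon_N=\mathbb P_\tau[U_\tau]$ is the same for every $\tau$. Outside $U_\tau$, only $\tau(1)$ and $\tau(2)$ can be winners, whatever the voter reports. This has two consequences.

1. *If $b\succ_\tau c$, then $G\ge0$ outside $U_\tau$.* If $a$ is not among the top two of $\tau$, then $G=0$. If it is, then the other of the top two is not $c$, since $b\succ_\tau c$. So the manipulation does not raise the score of $a$'s only rival.

2. *On $T\setminus U_{\hat\sigma}$, we have $G\ge\frac12$.* Only $a$ and $b$ can be winners. Under the honest report, $b$ leads $a$ by $S_b+1-S_a-s_1\in[0,1]$, and the manipulation lowers this lead by $1$. The probability of electing $a$ thus goes from $\frac12$ to $1$, from $0$ to $1$, or from $0$ to $\frac12$.

Hence $G\ge-\mathbf 1[U_\tau]$ for every $\tau$ in (3), and $G\ge\frac12\mathbf 1[T]-\frac32\mathbf 1[U_{\hat\sigma}]$. Using the second bound for $\tau=\hat\sigma$ and the first for all other terms gives

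$$\mathbb E[G]\ \ge\ \tfrac12\lambda_{\hat\sigma}\,\mathbb P_{\hat\sigma}[T]-\tfrac32\,\varepsilon_N.\tag{4}$$

It remains to compare two probabilities under the single ground truth $\hat\sigma$. Write $p=p_{\hat\sigma}$, and for $z\ne a$ let

$$X_z(\sigma)=\mathrm{sc}_z(\sigma)-\mathrm{sc}_a(\sigma),\qquad M_z(\theta)=\sum_\sigma p(\sigma)\,e^{\theta X_z(\sigma)}.$$

The function $X_b$ is $ab$-odd. It is nonpositive when $a\succ_\sigma b$, and negative when $a$ is first and $b$ is last. So (1) and Lemma 1(a) give $M_b'(0)=\sum_\sigma p(\sigma)X_b(\sigma)<0$. Since $X_b$ also takes a positive value, $M_b$ tends to infinity. It therefore attains its minimum over $[0,\infty)$ at some $\theta>0$, where $M_b'(\theta)=0$. Fix this $\theta$, and put $\rho=M_b(\theta)>0$. We prove the following below.

**Lemma 4.** *$\varepsilon_N=O(\gamma^N)$ for some $0<\gamma<\rho$.*

**Lemma 5.** *$\mathbb P_{\hat\sigma}[T]\ge\rho^Ne^{-O(N^{2/3})}$ for all sufficiently large $N$.*

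These give $\varepsilon_N/\mathbb P_{\hat\sigma}[T]\to0$, so the right-hand side of (4) is positive for all large $n$. $\square$

*Proof of Lemma 4.* Let $z\notin\{a,b\}$, so that $b\succ_{\hat\sigma}z$. The function $e^{\theta X_b}-e^{\theta X_z}$ is $bz$-odd. It is nonnegative when $b\succ_\sigma z$, and positive when $b$ is first and $z$ is last. By (1) and Lemma 1(a),

$$M_z(\theta)<M_b(\theta)=\rho.$$

Markov's inequality and the independence of the ballots give

$$\mathbb P_{\hat\sigma}[S_z-S_a\ge-s_1]\le e^{\theta s_1}M_z(\theta)^N.$$

Sum over $z\notin\{a,b\}$, and let $\gamma$ be the largest of these values $M_z(\theta)$. $\square$

*Proof of Lemma 5.* Let $\mathbb Q$ be the law of $N$ independent ballots from the distribution $q(\sigma)=p(\sigma)e^{\theta X_b(\sigma)}/\rho$. The probability of any profile under $\mathbb P_{\hat\sigma}$ is $\rho^Ne^{-\theta(S_b-S_a)}$ times its probability under $\mathbb Q$. As $S_b-S_a\le s_1$ on $T$,

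$$\mathbb P_{\hat\sigma}[T]\ge\rho^Ne^{-\theta s_1}\,\mathbb Q[T].$$

Under $\mathbb Q$, the difference $S_b-S_a$ is the endpoint of an $N$-step random walk whose steps are bounded and have mean $M_b'(\theta)/\rho=0$. Each value $s_j-s_k$ with $j\ne k$ occurs as a step with probability at least $\delta=\min_\sigma q(\sigma)>0$. These values include $\pm1$, $s_1-1$, and $-s_1$.

Let $\ell=\lceil N^{2/3}\rceil$. After $N-\ell-2$ steps, the walk has mean zero and variance $O(N)=o(\ell^2)$. By Chebyshev's inequality, for large $N$ it is then within distance $\ell$ of $s_1$ with probability at least $\frac12$.

From any such position, at most $\ell$ steps of $\pm1$ lead into $[s_1-1,s_1]$. At least two steps remain, so they can be filled with the zero-sum blocks $(1,-1)$ and $(s_1-1,\,1,\,-s_1)$, of lengths two and three. Thus some sequence of values for the last $\ell+2$ steps produces $T$, and

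$$\mathbb Q[T]\ge\tfrac12\,\delta^{\ell+2}=e^{-O(N^{2/3})}.\qquad\square$$

## 5 Discussion

For each standard belief and each $m\ge3$, plurality is the only positional scoring rule that remains OBIC as the electorate grows. The proofs apply unchanged to any neutral noise model with full support that satisfies Lemma 1(a).

Uniform tie-breaking cannot simply be dropped from Theorem 1, despite a remark to that effect in [6, Section 2]. Take two voters, and break ties in the priority order $b,c,a$. A voter with ranking $a\succ b\succ c$ risks electing $c$ by voting honestly, but secures $b$ by voting for it. She prefers the latter when $u(b)$ is close to $u(a)$.

We have not revisited the supplementary results of [6] on Borda count at every electorate size, or on Copeland and maximin. It would be interesting to know how the threshold on $n$ in Theorem 2 depends on the score vector and the noise, and whether exchanging candidates can also order the relevant rates for rules based on pairwise majorities.

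# Appendix

## A Proof of Lemma 1

For part (a), suppose that both $\sigma$ and $\tau$ rank $x$ above $y$. Write $\mu_z$ and $w_z$ for the mean and weight that $\tau$ assigns to candidate $z$.

*Mallows.* Passing from $\sigma$ to $\sigma^{xy}$ reverses the pair $\{x,y\}$, which creates a disagreement with $\tau$. The only other reversed pairs are $\{x,z\}$ and $\{z,y\}$ for $x\succ_\sigma z\succ_\sigma y$. Since $x\succ_\tau y$, at most one of these two pairs disagrees with $\tau$ before the exchange, so at least one does afterward. Thus $d(\sigma^{xy},\tau)>d(\sigma,\tau)$.

*Thurstone-Mosteller.* The probability $p_\tau(\sigma)$ is the integral of the joint normal density $h$ over the value vectors $v$ ordered according to $\sigma$. The map $v\mapsto v^{xy}$ preserves volume and sends this region onto the region for $\sigma^{xy}$. On the first region, $h(v)/h(v^{xy})=e^{(\mu_x-\mu_y)(v_x-v_y)}>1$.

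*Plackett-Luce.* We have

$$p_\tau(\sigma)=\prod_{j=1}^m\frac{w_{\sigma(j)}}{\sum_{k\ge j}w_{\sigma(k)}}.$$

The exchange preserves the product of the numerators. It moves the heavier candidate $x$ to the later position, so no denominator decreases, and the denominator at that position strictly increases.

For part (b), a confident voter has $\pi(\tau^{xy})=0$, because $\tau^{xy}$ ranks $y$ above $x$ and so differs from $\hat\sigma$, while $\pi(\hat\sigma)=1$. For an unconfident voter, neutrality and part (a) give $p_{\tau^{xy}}(\hat\sigma)=p_\tau(\hat\sigma^{xy})<p_\tau(\hat\sigma)$, so $\pi(\tau^{xy})<\pi(\tau)$. $\square$
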